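# Bilevel split equilibrium problems without resolvents: an exact characterization of the admissible constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong convergence theorem of He and Du for the bilevel split equilibrium problem uses the resolvents of three monotone bifunctions. We determine the closed convex subsets of Hilbert spaces on which the resolvent of a bifunction $F$ can be replaced by its convex sections $F(t,\cdot)$, with no added regularity assumption. They are exactly the sets that have nonempty intrinsic core and generate a Banach space with the Radon–Nikodým property. On such sets, which may have empty relative interior, a resolvent-free algorithm converges strongly to the nearest solution of every solvable problem whose bifunctions are pseudomonotone and satisfy the remaining Blum–Oettli conditions. In separable spaces it needs one approximate subgradient per bifunction and step. On every other set, for each method based on sections, even a randomized one, there are uniquely solvable monotone problems on which its probability of weak convergence to the solution is arbitrarily small.

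**MSC:** 47J25; 65K10; 46B22

**Keywords:** bilevel split equilibrium problem; shrinking projection; intrinsic core; Radon–Nikodým property; randomized algorithm; strong convergence

## 1 Introduction and preliminaries

Throughout, $D$ is a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_D$ satisfies, for $x\in H$ and $y\in D$,

$$\langle x-P_Dx,\,y-P_Dx\rangle\le0,\qquad \|y-P_Dx\|^2\le\|y-x\|^2-\|P_Dx-x\|^2. \tag{1.1}$$

For a bifunction $F:D\times D\to\mathbb R$, put

$$\mathrm{EP}(F)=\{p\in D:F(p,x)\ge0\ \ \forall x\in D\},$$

$$L_F(t)=\{x\in D:F(t,x)\le0\},\qquad M(F)=\bigcap_{t\in D}L_F(t).$$

The standard conditions of Blum and Oettli [2] are the following.

- **(A1)** $F(x,x)=0$ for $x\in D$.
- **(A2)** $F(x,y)+F(y,x)\le0$ for $x,y\in D$.
- **(A3)** $\limsup_{\lambda\downarrow0}F(\lambda z+(1-\lambda)x,y)\le F(x,y)$ for $x,y,z\in D$.
- **(A4)** Every *section* $F(x,\cdot)$ is convex and lower semicontinuous.

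Under these conditions, for $r>0$ and $e\in H$ there is a unique $u=T_r^Fe\in D$ such that

$$F(u,x)+\tfrac1r\langle x-u,u-e\rangle\ge0\quad\text{for all }x\in D; \tag{1.2}$$

see [2, 3]. The map $T_r^F$ is the *resolvent* of $F$.

We call $F$ *pseudomonotone* if $F(x,y)\ge0$ implies $F(y,x)\le0$, and *quasimonotone* if $F(x,y)>0$ implies $F(y,x)\le0$. Conditions (A1), (A3) and (A4) give $M(F)\subset\mathrm{EP}(F)$ (Lemma 2.1 below), with equality if $F$ is also pseudomonotone. Under these three conditions, therefore, pseudomonotonicity implies the following weak substitute for (A2).

- **(A2′)** Either $F$ is quasimonotone and $\mathrm{EP}(F)$ is closed, or $F(\cdot,y)$ is norm upper semicontinuous for every $y\in D$.

Now let $C\subset H_1$, $Q\subset H_2$ and $K\subset H_3$ be nonempty closed convex subsets of real Hilbert spaces, carrying bifunctions $f$, $g$ and $h$. Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The *bilevel split equilibrium problem* (BSEP) of He and Du [1] asks for a point of

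$$\Omega=\{(p,q)\in\mathrm{EP}(f)\times\mathrm{EP}(g):Ap=Bq\in\mathrm{EP}(h)\}.$$

Theorem 2.1 of [1] asserts strong convergence of a shrinking projection scheme when $\Omega\ne\emptyset$ and $f,g,h$ satisfy (A1)–(A4). Each step evaluates three resolvents, so it solves three auxiliary equilibrium problems exactly.

Much later work replaces such evaluations by convex programs or subgradient steps. For split problems, Dinh, Son and Anh [4] treat one pseudomonotone bifunction by extragradient steps, assuming joint weak continuity and a Lipschitz-type inequality. Linesearch and subgradient variants appear in [5, 6]. For a single problem, Deng, Hu and Fang [7] drop monotonicity, and Dinh, Thanh, Tuyen and Chen [8] also drop joint weak continuity. The explicit steps of these methods see a bifunction only through its sections, and their analysis uses regularity beyond (A1)–(A4).

We ask when sections suffice with no such extra regularity. The answer depends on a norm that the constraint set itself defines.

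The *intrinsic core* $\operatorname{icr}D$ consists of the points $c\in D$ such that for each $x\in D$ there is $\lambda>0$ with $c+\lambda(c-x)\in D$. For such a point $c$, put

$$\mathbb B=\{v\in H:\|v\|\le1,\ c+v\in D,\ c-v\in D\},\qquad E_D=\bigcup_{k\ge1}k\mathbb B.$$

Give $E_D$ the norm $|\cdot|$ whose closed unit ball is $\mathbb B$. Then $\|v\|\le|v|$ and $c+\mathbb B\subset D\subset c+E_D$.

The space $E_D$ is a dual Banach space. Indeed, let $\pi(v)=\max_{b\in\mathbb B}\langle v,b\rangle$, and let $X$ be the completion of $(H/\ker\pi,\pi)$. By the Riesz and separation theorems, the linear functionals dominated by $\pi$ are exactly those given by elements of $\mathbb B$. Thus $E_D=X^*$, and on bounded subsets of $E_D$ the weak\* topology is the weak topology of $H$. Also $E_D=\operatorname{span}(D-D)$, and by the closed graph theorem another choice of $c$ gives an equivalent norm.

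**Definition 1.1** The set $D$ is an *RN body* if $\operatorname{icr}D\ne\emptyset$ and $E_D$ has the Radon–Nikodým property.

The property refers to $|\cdot|$, not to the norm of $H$, for which it always holds. We use it through the following theorem of Namioka, Phelps and Stegall.

**Lemma 1.1** ([9, 10]; see also [11]) *A dual Banach space $X^*$ has the Radon–Nikodým property if and only if each of its nonempty bounded subsets has nonempty relatively weak\* open subsets of arbitrarily small diameter. If $X$ is separable, this holds if and only if $X^*$ is separable.*

In a separable Hilbert space, therefore, $D$ is an RN body exactly when $\operatorname{icr}D\neq\emptyset$ and $E_D$ is separable.

**Example A** If $D$ has an interior point relative to its closed affine hull, then $E_D$ is isomorphic to a Hilbert space and $D$ is an RN body. This covers all finite-dimensional sets.

**Example B** For $2<r\le\infty$, the set $D_r=\{x\in L^2[0,1]:\|x\|_r\le1\}$ has empty relative interior, and $E_{D_r}=L^r[0,1]$. It is an RN body exactly when $r<\infty$.

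**Example C** In $\ell^2$, the unit ball of $\ell^1$ is an RN body. The compact cube $\{x:|x_k|\le2^{-k}\ \forall k\}$ is not, because it generates a copy of $\ell^\infty$. The positive cone is not, because its intrinsic core is empty.

We show that resolvents can be avoided on RN bodies and on no other sets. To our knowledge, this characterization is new.

Several tools are borrowed. Shrinking projections come from Takahashi, Takeuchi and Kubota [12], and separating half-spaces that avoid operator norms appear in [13]. Iusem and Sosa [14] use the sets $L_F(t)$ as cuts. Our category argument is modelled on the usual proof of local boundedness of monotone operators [11]. The lower bound develops the resisting oracles of Nemirovski and Yudin [15]. Infinite games were linked with the Radon–Nikodým property by Deville and Matheron [16].

Section 2 states the algorithm and both theorems. Sections 3 and 4 contain the proofs, and Section 5 gives an example.

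## 2 Iterative algorithms for BSEP and the main theorems

We first give three rules for a single bifunction $F$ on $D$ satisfying (A1), (A3) and (A4). At step $n$, a rule receives $e_n\in H$ and returns $\hat e_n\in H$. Only the first rule uses resolvents.

**(R1)** *Requirement: $F$ satisfies (A2).* Put $\hat e_n=T^F_{r_n}e_n$, where $r_n>0$ and $\liminf r_n>0$.

**(R2)** *Requirements: $F$ satisfies (A2′), and $D$ is an RN body with $E_D$ separable.* Fix a sequence $\{t_n\}$ that lists each point of a countable $|\cdot|$-dense subset of $D$ infinitely often. At step $n$, take any $\zeta_n\in H$ with

$$\langle\zeta_n,x-t_n\rangle\le F(t_n,x)+\tfrac1n\quad\text{for all }x\in D. \tag{2.1}$$

Such an approximate subgradient exists by (A1) and (A4). Put $G_n=\{x\in H:\langle\zeta_n,x-t_n\rangle\le1/n\}$. Let $\hat e_n$ be the projection of $e_n$ onto a farthest one of the sets $D,G_1,\dots,G_n$.

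**(R3)** *Requirements: $F$ satisfies (A2′), and $D$ is an RN body.* For each $n$, fix the following transfinite sequence of weakly compact sets, which depends only on $D$ and $n$. Start with $W_0=c+n\mathbb B$. If $W_\alpha\ne\emptyset$, use Lemma 1.1 to remove a nonempty relatively weakly open subset of $|\cdot|$-diameter less than $1/n$, and call the remainder $W_{\alpha+1}$. Take intersections at limit ordinals. The sequence ends with $\emptyset$.

If $Z\subset W_0$ is nonempty and weakly compact, compactness gives a largest ordinal $\alpha_n(Z)$ with $Z\cap W_{\alpha_n(Z)}\ne\emptyset$. Fix a point $\sigma_n(Z)$ of this intersection.

At step $n$, run the following search for each $j=1,\dots,n$.

1. Put $Z=\{z\in D\cap(c+n\mathbb B):\|z-e_n\|\le1/j\}$.
2. If $Z=\emptyset$, stop. Otherwise request the section $F(t,\cdot)$ at $t=\sigma_n(Z)$, and stop if it is nonnegative on $D$.
3. Replace $Z$ by $\{z\in Z:z+\frac1n\mathbb B\subset L_F(t)\}$ and return to 2.

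We show in Section 3 that every search stops. Let $\hat e_n$ be the projection of $e_n$ onto a farthest set among $D$ and the sets $L_F(t)$, where $t$ ranges over all points queried so far.

Give $H_1\times H_2$ the Hilbert norm $(\|x\|^2+\|y\|^2)^{1/2}$, and put

$$\Omega_M=\{(p,q)\in M(f)\times M(g):Ap=Bq\in M(h)\}.$$

**Theorem 2.1** *Let $f,g,h$ satisfy (A1), (A3) and (A4), and suppose $\Omega_M\ne\emptyset$. For each bifunction choose one of the rules (R1)–(R3) whose requirements hold. Take any $z_1=(x_1,y_1)\in\Pi_1=H_1\times H_2$. Given $z_n=(x_n,y_n)$, put*

$$s_n=\tfrac12(Ax_n+By_n),\qquad \Delta_n=Ax_n-By_n.$$

*Let $u_n,v_n,w_n$ be the points returned by the rules for $f,g,h$ from the inputs $x_n,y_n,s_n$, respectively, and define*

$$\begin{cases}
\rho_n=\|x_n-u_n\|^2+\|y_n-v_n\|^2+\|s_n-w_n\|^2+\|\Delta_n\|^2,\\[2pt]
d_n=\Big(x_n-u_n+A^*\big(\tfrac{s_n-w_n}2+\Delta_n\big),\ \ y_n-v_n+B^*\big(\tfrac{s_n-w_n}2-\Delta_n\big)\Big),\\[2pt]
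\Pi_{n+1}=\{z\in\Pi_n:\langle d_n,z_n-z\rangle\ge\rho_n\},\\[2pt]
z_{n+1}=P_{\Pi_{n+1}}z_1.
\end{cases} \tag{2.2}$$

*Then the iteration is well defined, and there is $(p,q)\in\Omega$ such that, in norm,*

(a) $(x_n,y_n)\to(p,q)$;

(b) $(u_n,v_n)\to(p,q)$;

(c) $w_n\to Ap=Bq\in\mathrm{EP}(h)$.

*If $f,g,h$ are pseudomonotone, then $\Omega_M=\Omega$ and $(p,q)=P_\Omega z_1$.*

For the converse we need a precise notion of method. A *section method* on $D$ queries points $t_1,t_2,\ldots\in D$, receives the entire functions $F(t_n,\cdot)$, and announces outputs $\xi_1,\xi_2,\ldots\in H$. Each action is determined by the sections already received and by a seed $\omega$ drawn from a complete probability space. We require only that queries and outputs be strongly measurable in $\omega$ for each fixed $F$ satisfying (A1)–(A4) with $\mathrm{EP}(F)\neq\emptyset$. The method is *deterministic* if it ignores $\omega$.

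A section method knows $D$ and has unlimited memory and computing power. Function values, subgradients, proximal steps for $F(t,\cdot)$ and finite linesearches are all available to it. A section method for BSEP also knows $A$ and $B$, and may query any of the three bifunctions.

**Theorem 2.2** *Suppose that $D$ is not an RN body. For every section method on $D$ and every $\varepsilon\in(0,1)$, there is a bifunction $F$ satisfying (A1)–(A4), with $\mathrm{EP}(F)=\{q\}$ a singleton, such that*

$$\mathbb P(\xi_n\rightharpoonup q)\le\varepsilon .$$

**Corollary 2.1** *For a class $\mathcal D$ of nonempty closed convex subsets of real Hilbert spaces, the following are equivalent.*

(i) *Every member of $\mathcal D$ is an RN body.*

(ii) *For all $C,Q,K\in\mathcal D$ and all $A,B,z_1$, some deterministic section method converges strongly to $P_\Omega z_1$ whenever $\Omega\ne\emptyset$ and $f,g,h$ are pseudomonotone and satisfy (A1), (A3) and (A4).*

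(iii) *For all $C,Q,K\in\mathcal D$ and all $A,B$, there are $\beta>0$ and a section method that converges weakly to a point of $\Omega$ with probability at least $\beta$ whenever $\Omega\ne\emptyset$ and $f,g,h$ satisfy (A1)–(A4).*

*Proof* Theorem 2.1 with (R3) gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that $D\in\mathcal D$ is not an RN body. Take $C=Q=K=D$, $A=B=I$ and $g=h=0$. Then $\Omega=\{(p,p):p\in\mathrm{EP}(f)\}$, and queries to $g$ and $h$ carry no information. Theorem 2.2 with $\varepsilon<\beta$ contradicts (iii). ∎

**Remark 2.1** With (R1), Theorem 2.1 covers every problem admitted in [1, Theorem 2.1]. It also identifies the limit and needs no bound on $\|A\|$ or $\|B\|$. The main gain lies in (R2) and (R3), which remove both resolvents and monotonicity.

We project jointly because the set written as $C_{n+1}\times Q_{n+1}$ in [1] need not be a product. For instance, let all three sets be $\mathbb R$, with $f=g=h=0$, $A=B=I$ and $(x_1,y_1)=(1,-1)$. With step size $\xi$, the first such set is the half-plane $x-y\le2-\xi$.

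**Remark 2.2** No rate is claimed, and (R3) is an existence construction rather than a numerical procedure. On sets that are not RN bodies, results such as those of [4–8] remain applicable under their own hypotheses. Theorem 2.2 shows that section methods need some assumption beyond (A1)–(A4) on every such set.

The proof of Theorem 2.1 rests on two lemmas. In both, $F$ satisfies (A1), (A3) and (A4). The first is Minty's classical argument.

**Lemma 2.1** *Let $p,a\in D$ with $F(p,a)<0$, and put $a_k=p+(a-p)/k$. Then $F(a_k,p)>0$ for all large $k$. In particular, $M(F)\subset\mathrm{EP}(F)$.*

*Proof* By (A3), $F(a_k,a)<0$ for large $k$. By (A1) and (A4),
$$0\le\tfrac1kF(a_k,a)+(1-\tfrac1k)F(a_k,p).\qquad∎$$

**Lemma 2.2** *Let $c\in\operatorname{icr}D$, and take interiors and open balls in $(c+E_D,|\cdot|)$.*

(i) *If $t\in D\setminus\mathrm{EP}(F)$, then $F(t,x)<0$ at every interior point $x$ of $L_F(t)$.*

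(ii) *Suppose (A2′) holds and $p\in D\setminus\mathrm{EP}(F)$. Then there are an open ball $V\subset D$ and $\varepsilon>0$ such that*

$$F(t,x)<0\quad\text{whenever }x\in V,\ t\in D,\ \|t-p\|\le\varepsilon. \tag{2.3}$$

*Proof* (i) Choose $a\in D$ with $F(t,a)<0$. For small $\lambda>0$, the point $x'=x+\lambda(x-a)$ lies in $L_F(t)$. Since $x$ is a proper convex combination of $a$ and $x'$, we get $F(t,x)<0$.

(ii) The convex function $F(p,\cdot)$ is $|\cdot|$-lower semicontinuous. Since $E_D$ is a Banach space, it is $|\cdot|$-continuous on the interior of $D$. It is negative at some point of $D$, and it remains negative when that point is moved slightly towards the interior point $c$. Hence
$$O=\{a\in\operatorname{int}D:F(p,a)<0\}$$
is nonempty and open. Consider the closed sets

$$Z_j=\bigcap\{L_F(t):t\in D,\ \|t-p\|\le1/j\}.$$

We claim that for each $a\in O$ there are $j,k\ge1$ with $a_k=p+(a-p)/k\in Z_j$. If $F(\cdot,a)$ is upper semicontinuous, this holds with $k=1$. If $F$ is quasimonotone, Lemma 2.1 gives $k$ with $F(a_k,p)>0$. By (A4), $F(a_k,t)>0$ for all $t\in D$ near $p$ in the norm of $H$. Then $F(t,a_k)\le0$ for these $t$, which proves the claim.

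Thus $O\subset\bigcup_{j,k}\big(p+k(Z_j-p)\big)$. By Baire's theorem, some $Z_j$ contains an open ball $V$. Under either alternative of (A2′), $\mathrm{EP}(F)$ is closed. Choose $\varepsilon\in(0,1/j]$ so that no point of $\mathrm{EP}(F)$ is within $\varepsilon$ of $p$, and apply (i). ∎

## 3 Proof of Theorem 2.1

**Step 1. Every search in (R3) stops.** The sets $Z$ are bounded, closed and convex, hence weakly compact. Suppose that $t=\sigma_n(Z)\notin\mathrm{EP}(F)$, and let $Z'$ be the next set.

If some $z\in Z'$ had $|z-t|<1/n$, then $t$ would be interior to $L_F(t)$. Lemma 2.2(i) would give $F(t,t)<0$, contrary to (A1). So $|z-t|\ge1/n$ for all $z\in Z'$.

With $\alpha=\alpha_n(Z)$, the set $Z\cap W_\alpha$ lies in $W_\alpha\setminus W_{\alpha+1}$. It therefore has diameter less than $1/n$, and it contains $t$. Hence $Z'\cap W_\alpha=\emptyset$, so either $Z'=\emptyset$ or $\alpha_n(Z')<\alpha_n(Z)$. A strictly decreasing sequence of ordinals is finite.

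**Step 2. Each rule has the following two properties:**

$$\langle e_n-\hat e_n,e_n-x\rangle\ge\|e_n-\hat e_n\|^2\quad\text{for all }x\in M(F); \tag{3.1}$$

$$e_n\to p\ \text{ and }\ \|e_n-\hat e_n\|\to0\quad\Longrightarrow\quad p\in\mathrm{EP}(F). \tag{3.2}$$

For (R1), property (3.1) follows from (1.2) and $F(\hat e_n,x)\le0$. Under the premise of (3.2) we have $p\in D$, and (A2) gives, for each $x\in D$,
$$F(x,\hat e_n)\le r_n^{-1}\langle x-\hat e_n,\hat e_n-e_n\rangle\to0.$$
By (A4), $p\in M(F)\subset\mathrm{EP}(F)$.

Rules (R2) and (R3) project onto a closed convex set containing $M(F)$, so (3.1) follows from (1.1). Now assume the premise of (3.2). Once a set has entered the rule's list, its distance from $e_n$ is at most $\|e_n-\hat e_n\|$. Hence $p$ belongs to every listed set, including $D$. Suppose $p\notin\mathrm{EP}(F)$, and take $V$ and $\varepsilon$ as in (2.3).

*Rule (R2).* For small $\lambda\in(0,1)$, the $|\cdot|$-open set $(1-\lambda)p+\lambda V\subset D$ lies within $\varepsilon$ of $p$ in $H$. It contains a point $t=(1-\lambda)p+\lambda x$, with $x\in V$, such that $t_n=t$ for infinitely many $n$. For these $n$, the inclusion $p\in G_n$ and (2.1) give

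$$0=(1-\lambda)\langle\zeta_n,p-t\rangle+\lambda\langle\zeta_n,x-t\rangle\le\tfrac1n+\lambda F(t,x).$$

Letting $n\to\infty$ contradicts (2.3).

*Rule (R3).* Let $V$ have centre $a$ and radius $\delta$. Fix $j\ge2/\varepsilon$. Choose $\lambda\in(0,1)$ so that $a_*=(1-\lambda)p+\lambda a$ satisfies $\|a_*-p\|\le1/(2j)$. Then choose $n\ge j$ with

$$\|e_n-p\|\le\tfrac1{2j},\qquad |a_*-c|\le n,\qquad \tfrac1n<\lambda\delta .$$

The $j$th search of step $n$ starts with $a_*\in Z$. Every point $t$ that it queries satisfies $\|t-p\|\le\varepsilon$. By (2.3), $t\notin\mathrm{EP}(F)$ and $V\subset L_F(t)$. Since also $p\in L_F(t)$, convexity gives

$$a_*+\tfrac1n\mathbb B\subset(1-\lambda)p+\lambda V\subset L_F(t).$$

So $a_*$ is never removed and the search never stops, contrary to Step 1. This proves (3.2).

**Step 3. The sequence $\{z_n\}$ is well defined and converges.** Let $z^*=(x^*,y^*)\in\Omega_M$ and $w^*=Ax^*=By^*$. By (3.1),

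$$\begin{aligned}\langle d_n,z_n-z^*\rangle={}&\langle x_n-u_n,x_n-x^*\rangle+\langle y_n-v_n,y_n-y^*\rangle\\&+\langle s_n-w_n,s_n-w^*\rangle+\|\Delta_n\|^2\ \ge\ \rho_n .\end{aligned}$$

By induction, $\Omega_M\subset\Pi_n$ for all $n$. Thus (2.2) is well defined, and $\|z_n-z_1\|$ is nondecreasing and bounded by $\operatorname{dist}(z_1,\Omega_M)$. For $m>n$, (1.1) gives

$$\|z_m-z_n\|^2\le\|z_m-z_1\|^2-\|z_n-z_1\|^2 .$$

Hence $z_n$ converges to some $(p,q)$, and

$$\|(p,q)-z_1\|\le\operatorname{dist}(z_1,\Omega_M). \tag{3.3}$$

**Step 4. The limit solves BSEP.** With $\Gamma=2(1+\|A\|+\|B\|)$ we have $\|d_n\|\le\Gamma\sqrt{\rho_n}$. Since $z_{n+1}\in\Pi_{n+1}$,

$$\rho_n\le\langle d_n,z_n-z_{n+1}\rangle\le\Gamma\sqrt{\rho_n}\,\|z_n-z_{n+1}\|,$$

so $\rho_n\to0$. Consequently $Ap=Bq$, $u_n\to p$, $v_n\to q$, and both $s_n$ and $w_n$ tend to $Ap$. Applying (3.2) three times gives $p\in\mathrm{EP}(f)$, $q\in\mathrm{EP}(g)$ and $Ap\in\mathrm{EP}(h)$. This proves (a)–(c).

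In the pseudomonotone case, $\Omega=\Omega_M$ is closed and convex, and (3.3) gives $(p,q)=P_\Omega z_1$. ∎

## 4 Proof of Theorem 2.2

We construct a family of problems with different solutions that, with high probability, give identical answers to all queries. The first lemma produces bifunctions whose sections reveal only part of their data.

**Lemma 4.1** *Let $b,a_0,a_1,\ldots$ be continuous convex functions on $H$ such that $\varphi=\max\{b,\sup_ma_m\}$ is finite on $D$. For $k\ge0$ and $x\in D$, put*

$$\varphi_k=\max_{m\le k}a_m,\qquad \tau_k=\max\Big\{b,\sup_{m>k}a_m\Big\},\qquad \nu(x)=\min\{k:\varphi_k(x)>\tau_k(x)\},$$

*with the conventions $\min\emptyset=\infty$ and $\varphi_\infty=\varphi$. Then*

$$F(x,y)=\varphi_{\nu(x)}(y)-\varphi(x)$$

*satisfies (A1)–(A4), and $\mathrm{EP}(F)=\operatorname{argmin}_D\varphi$. If $\varphi_n(t)>\tau_n(t)$, then the section $F(t,\cdot)$ is determined by $t$ and $a_0,\dots,a_n$.*

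*Proof* Condition (A4) is clear, and (A1) holds because $\varphi_{\nu(x)}(x)=\varphi(x)$. Condition (A2) follows from

$$F(x,y)\le\varphi(y)-\varphi(x). \tag{4.1}$$

For (A3), put $x_\lambda=\lambda z+(1-\lambda)x$. Suppose $k=\nu(x)<\infty$. Then $\varphi_k(x_\lambda)\to\varphi_k(x)$, while $\limsup_{\lambda\downarrow0}\tau_k(x_\lambda)\le\tau_k(x)$ because $\tau_k$ is convex and finite on $D$. So $\nu(x_\lambda)\le\nu(x)$ for small $\lambda$. This is trivially true when $\nu(x)=\infty$. In both cases, for small $\lambda$,
$$F(x_\lambda,y)\le\varphi_{\nu(x)}(y)-\varphi(x_\lambda),$$
and (A3) follows from the lower semicontinuity of $\varphi$.

By (4.1) and Lemma 2.1, $\mathrm{EP}(F)\subset\operatorname{argmin}_D\varphi\subset M(F)\subset\mathrm{EP}(F)$.

Finally, if $\varphi_n(t)>\tau_n(t)$, then $\varphi(t)=\varphi_n(t)$, and $\nu(t)$ is the largest $k\le n$ with $a_k(t)=\varphi_n(t)$. ∎

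For the rest of this section, $D$ is not an RN body. By a *law* we mean a Borel probability measure concentrated on a closed separable subset of $D$.

Given $\Lambda:D\to[0,\infty)$, let $\mathcal L$ be the set of continuous affine functions $\ell$ on $H$ with $\ell\le\Lambda$ on $D$. For $t,p\in D$, put

$$\gamma(t,p)=\sup\{\ell(t):\ell\in\mathcal L,\ \ell(p)<0\}.$$

Then $0\le\gamma(t,p)\le\Lambda(t)$, and $\gamma(\cdot,p)$ is lower semicontinuous.

**Lemma 4.2** *There are a lower semicontinuous $\Lambda:D\to[0,\infty)$ and a nonempty weakly compact $W\subset D$ with the following property. For every law $\mu$, every nonempty relatively weakly open $U\subset W$ and every $\varepsilon\in(0,1)$, some $p\in U$ satisfies*

$$\mu\{t:\gamma(t,p)>1\}>1-\varepsilon.$$

*Proof* *Case 1: $\operatorname{icr}D=\emptyset$.* Fix $c_0\in D$, and take $\Lambda\equiv2$ and $W=\{x\in D:\|x-c_0\|\le1\}$.

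Choose a bounded Borel set $T\subset D$ with $\mu(T)>1-\varepsilon/2$. Let $\bar t\in D$ be the barycentre of the normalized restriction of $\mu$ to $T$. Since $\bar t\notin\operatorname{icr}D$, there is $w\in D$ such that $\bar t+\lambda(\bar t-w)\notin D$ for all $\lambda>0$.

The convex set $W$ contains $c_0+\kappa(w-c_0)$ for small $\kappa>0$. Moving a point of $U$ slightly towards this point gives
$$p=sw+(1-s)w'\in U\quad\text{with }s\in(0,1),\ w'\in D.$$

Take $\lambda=s\varepsilon/4$. By strict separation, there is a continuous affine function $\chi$ that is positive on $D$ and negative at $\bar t+\lambda(\bar t-w)$. Scale it so that $\chi(\bar t)=\varepsilon/2$. Then $\chi(w)>\chi(\bar t)/\lambda=2/s$, so $\chi(p)>2$. Hence $\ell=2-\chi$ belongs to $\mathcal L$ and $\ell(p)<0$. Markov's inequality gives $\mu\{t\in T:\chi(t)\ge1\}\le\varepsilon/2$. Therefore $\mu\{\ell>1\}>1-\varepsilon$.

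*Case 2: $c\in\operatorname{icr}D$, and $E_D$ fails the Radon–Nikodým property.* Apply Lemma 1.1, then rescale, translate and take the weak closure. We obtain $\delta>0$ and a nonempty weakly compact $W\subset c+\mathbb B$ whose nonempty relatively weakly open subsets all have $|\cdot|$-diameter greater than $4\delta$. Put $\Lambda(x)=(|x-c|+1)/\delta$. This function is lower semicontinuous because $\mathbb B$ is closed in $H$.

Removing a set $p+2\delta\mathbb B$ from a nonempty relatively weakly open subset of $W$ leaves another such subset. So $U$ contains points $p_1,p_2,\ldots$ at mutual $|\cdot|$-distances greater than $2\delta$. The closed sets $p_i+\delta\mathbb B$ are disjoint. One of them, say $p+\delta\mathbb B$, has measure less than $\varepsilon$.

Let $t\in D$ lie outside this set. Separation in $H$ gives $v\in H$ with
$$\sup_{x\in\delta\mathbb B}\langle v,x\rangle\le1<\langle v,t-p\rangle.$$
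For $x\in D$ we have $\langle v,x-p\rangle\le|x-p|/\delta\le\Lambda(x)$. Subtracting a small positive constant from $\langle v,\cdot-p\rangle$ shows that $\gamma(t,p)>1$. ∎

Fix such $\Lambda$ and $W$, and let $\mathcal M$ be the set of maxima of finitely many members of $\mathcal L$. Every $\psi\in\mathcal M$ is convex and weakly continuous, and

$$\psi(p)<0\quad\Longrightarrow\quad\psi\le\gamma(\cdot,p)\ \text{ on }D. \tag{4.2}$$

The next lemma finds one $\psi$ that approximates $\gamma(\cdot,p)$ in measure for all $p$ in an open set.

**Lemma 4.3** *Let $\mu,U,\varepsilon$ be as in Lemma 4.2, and let $\eta>0$. There are $\psi\in\mathcal M$ and a nonempty relatively weakly open $U'\subset W$, with weak closure contained in $U$, such that every $p\in U'$ satisfies $\psi(p)<0$ and*

$$\mu\{t:\psi(t)>1,\ \gamma(t,p)<\psi(t)+\eta\}>1-2\varepsilon .$$

*Proof* Let $S\subset D$ be a closed separable set carrying $\mu$. By the Lindelöf property, a supremum of continuous functions on $S$ is the supremum of countably many of them. So each $\gamma(\cdot,p)$ is, on $S$, the limit of a nondecreasing sequence of members of $\mathcal M$ that are negative at $p$.

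By Lemma 4.2, there are therefore $\psi_0\in\mathcal M$ and $N<\infty$ such that $U_0=U\cap\{\psi_0<0\}$ is nonempty and

$$T=\{t\in S:\psi_0(t)>1,\ \Lambda(t)\le N\}$$

has measure greater than $1-\varepsilon$. Put
$$I=\sup_{p\in U_0}\int_T\gamma(t,p)\,d\mu(t)\le N.$$
By monotone convergence, there are $p'\in U_0$ and $\psi\in\mathcal M$ with

$$\psi\ge\psi_0,\qquad\psi(p')<0,\qquad\int_T\psi\,d\mu>I-\varepsilon\eta .$$

Let $U'$ be a relatively weakly open neighbourhood of $p'$ in $W$ whose weak closure lies in $U_0\cap\{\psi<0\}$. For $p\in U'$, the function $\gamma(\cdot,p)-\psi$ is nonnegative by (4.2), and its integral over $T$ is less than $\varepsilon\eta$. Markov's inequality completes the proof. ∎

Now fix a section method and $\varepsilon\in(0,1)$.

**Step 1. Construction of the functions $a_n$.** Singletons are RN bodies, so $D$ contains points $c_1\ne c_2$. Choose $R>0$ with $\|x\|\le R$ on $W\cup\{c_1,c_2\}$. Put

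$$a_0(x)=\frac{\|x\|}{4R},\qquad\eta_n=2^{-n-2},\qquad U_1=W.$$

Suppose that $a_0,\dots,a_{n-1}$ and $U_n$ have been defined. Let $F_{n-1}$ be the bifunction of Lemma 4.1 for these functions, with $b$ and all later $a_m$ replaced by the constant $-1$. It has a solution, because its function $\varphi$ is continuous, convex and coercive.

Let $\theta_n(\omega)$ be the $n$th query of the method when it is run on $F_{n-1}$. Apply Lemma 4.3 to the law of $\theta_n$ and the set $U_n$, with $2^{-n-1}\varepsilon$ in place of $\varepsilon$ and $\eta_{n+1}$ in place of $\eta$. Call the resulting objects $\psi_n$ and $U_{n+1}$, and put $a_n=\psi_n+\eta_n$. None of these functions or sets depends on $\omega$.

By weak compactness there is $p\in\bigcap_nU_n$. For all $m\ge1$ we have $\psi_m(p)<0$, and so $\psi_m\le\gamma(\cdot,p)\le\Lambda$ on $D$. In particular, $\sup_ma_m$ is finite on $D$. The event

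$$\mathcal G=\big\{\psi_n(\theta_n)>1\ \text{ and }\ \gamma(\theta_n,p)<\psi_n(\theta_n)+\eta_{n+1}\ \text{ for all }n\ge1\big\}$$

has probability at least $1-\sum_n2^{-n}\varepsilon=1-\varepsilon$. On $\mathcal G$,

$$\sup_{m>n}a_m(\theta_n)\le\gamma(\theta_n,p)+\eta_{n+1}<\psi_n(\theta_n)+2\eta_{n+1}=a_n(\theta_n). \tag{4.3}$$

**Step 2. A segment of possible solutions.** Choose $s\in(0,1)$ with $s\Lambda(c_i)\le1/8$ for $i=1,2$, and let $\Sigma=(1-s)p+s[c_1,c_2]\subset D$. For $q\in\Sigma$ we have $\|q\|\le R$, and convexity gives $\psi_m(q)\le1/8$ for $m\ge1$. Hence $a_m(q)\le1/4$ for all $m\ge0$.

Let $F^q$ be the bifunction of Lemma 4.1 for the full sequence $\{a_m\}$ and

$$b_q(x)=\frac14+\frac{\|x-q\|}{8R}.$$

Its function $\varphi$ equals $1/4$ at $q$ and exceeds $1/4$ elsewhere. So $F^q$ satisfies (A1)–(A4) and $\mathrm{EP}(F^q)=\{q\}$. On $\mathcal G$, since $a_n(\theta_n)>1$,

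$$b_q(\theta_n)\le\tfrac38+\tfrac12a_0(\theta_n)<\tfrac12a_n(\theta_n)+\tfrac12a_0(\theta_n)\le\varphi_n(\theta_n). \tag{4.4}$$

**Step 3. The method cannot distinguish these problems.** Fix $\omega\in\mathcal G$. By (4.3) and (4.4), the inequality $\varphi_n(\theta_n)>\tau_n(\theta_n)$ holds for the data of every $F^q$ and of every $F_m$ with $m\ge n$. By Lemma 4.1, all these bifunctions have the same section at $\theta_n$.

We claim that the first $n$ queries are $\theta_1,\dots,\theta_n$ on every $F^q$ and on every $F_m$ with $m\ge n-1$. For $n=1$ this holds because the first query depends only on $\omega$. If it holds for $n$, then the runs on all $F^q$ and all $F_m$ with $m\ge n$ receive the same first $n$ answers. Their next query is therefore the one made on $F_n$, which is $\theta_{n+1}$. This proves the claim.

On $\mathcal G$, then, the output sequence for $F^q$ does not depend on $q$. The events

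$$\mathcal G\cap\{\text{the outputs for }F^q\text{ converge weakly to }q\},\qquad q\in\Sigma,$$

are thus pairwise disjoint. They are measurable, since the outputs are strongly measurable. As $\Sigma$ is uncountable, one of them has probability zero. For that $q$, the method converges weakly to the solution of $F^q$ with probability at most $1-\mathbb P(\mathcal G)\le\varepsilon$. ∎

## 5 An example for Theorem 2.1

**Example 5.1** Let $H_1=H_2=H_3=L^2[0,1]$ and $C=Q=K=D_4$, as in Example B. For a nondegenerate interval $J\subset[0,1]$, put

$$F_J(x,y)=\int_Jx^3(y-x).$$

Conditions (A1)–(A3) are immediate. For $t\in D_4$, a sufficiently high truncation $\zeta$ of $\mathbf 1_Jt^3$ satisfies $\|\zeta-\mathbf 1_Jt^3\|_{4/3}\le1/(2n)$. By Hölder's inequality, $\langle\zeta,\cdot-t\rangle$ differs from $F_J(t,\cdot)$ by at most $1/n$ on $D_4$. This proves (A4) and supplies the vectors in (2.1).

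The bifunction $F_J$ is not norm continuous. Indeed, let $e_k=k^{1/4}\mathbf 1_{J_k}$, where $J_k\subset J$ has length $1/k$. Then $e_k\in D_4$ and $\|e_k\|_2\to0$, but $F_J(e_k,0)=-1$ and $F_J(0,\cdot)=0$. Taking $x=z=0$ and $y=e_k$ also rules out every Lipschitz-type inequality

$$F_J(x,y)+F_J(y,z)\ge F_J(x,z)-\kappa_1\|x-y\|^2-\kappa_2\|y-z\|^2 .$$

Let $f=g=F_{[0,1/4]}$, $h=F_{[1/4,1/2]}$, $A=I$ and $(By)(s)=y(1-s)$. Since $\mathrm{EP}(F_J)=\{x\in D_4:x=0\text{ on }J\}$, we have

$$\Omega=\{(p,Bp):p\in D_4,\ p=0\text{ outside }[\tfrac12,\tfrac34]\}.$$

Starting from $x_1=y_1=\mathbf 1$, algorithm (2.2) with rule (R2) converges strongly to $(\mathbf 1_{[1/2,3/4]},\mathbf 1_{[1/4,1/2]})$. The same algorithm solves every other solvable BSEP on $D_4$ that satisfies (A1)–(A4). By Corollary 2.1, no section method does so on $D_\infty$.

## 6 Conclusion

Under (A1)–(A4) alone, BSEP can be solved from sections precisely over classes of RN bodies. On those sets convergence is strong, no operator norms are needed, and pseudomonotonicity suffices to reach the nearest solution. On any other set, no section method can guarantee even weak convergence with a fixed positive probability.
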